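# The Optimal Number of Non-Adaptive Metropolis Steps Within Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the full-conditionals of a Gibbs sampler cannot be sampled directly, each draw is usually replaced by $N$ Metropolis-Hastings (MH) steps. The best choice of $N$ has been debated since the early 1990s. We determine it for non-adaptive reversible kernels, when $N$ is common to all components and cost is counted in internal steps. For every target, dimension and linear estimator, including those that recycle the internal samples, $N+2$ steps are never more efficient than $N$ steps. If the kernels are positive, as with independent or Gaussian random walk proposals, the same holds for $N+1$ steps, so one step is optimal. The comparison covers the variance and, for bounded integrands, every exponential moment of the error. It is exact for stationary runs of any length. For the variance, one step remains optimal when the spectra are bounded below by $\sqrt3-2$. This constant is sharp for cycles of reversible kernels, and it covers all symmetric unimodal random walk proposals. Adaptation changes the answer: on an explicit family of targets, the IA²RMS algorithm gains an unbounded factor by taking $N>1$.**

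***Index Terms*—Adaptive MCMC, Gibbs sampler, large deviations, matrix inequalities, Metropolis-Hastings within Gibbs, recycling.**

## I. Introduction

The Gibbs sampler is a standard tool of Bayesian signal processing because it reduces a multivariate simulation problem to univariate ones [1]. When a full-conditional density has a non-standard form, the usual remedy is to run a Metropolis-Hastings (MH) chain on it for $N$ steps, starting from the current value. The target is preserved for every $N\ge1$ [2], so the user must choose between many rough sweeps and a few accurate ones.

Both options have long been discussed [1], [3]–[5]. Martino, Read and Luengo [6] rank the possible internal samplers, leaving cost aside, and place a single MH step last. This ranking motivates their IA²RMS algorithm, which improves on ARMS [7] and learns its proposal during the internal steps. Their evidence on non-adaptive MH is mixed: in one experiment only the total number of steps matters, while another favours $N=50$. They also note that a poor internal sampler sometimes helps. The recycling Gibbs sampler [8] adds an argument for large $N$, since it uses every internal sample in the estimator.

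To our knowledge, the available theory does not decide the question. Thinning a single reversible chain does not reduce its asymptotic variance at a fixed cost [9], but changing $N$ alters the chain itself. Variance orderings are known for cycles of two kernels [10], [11], by arguments that do not extend to three [11]. Recent spectral comparisons [12]–[14] lose multiplicative factors, so they do not give an exact ordering. Repetition counts have also been tuned by optimizing a minorization bound [15].

In this work we obtain an exact ordering, with no assumption on the target. If the internal kernels are fixed and reversible, $N$ is common to all components, and cost is counted in internal steps, then every $N$ is dominated by $N=1$ or $N=2$. If the kernels are also positive, every $N$ is dominated by $N=1$. Recycling does not change this, and the ordering applies to large errors as well as to the variance. We also prove that IA²RMS escapes it.

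The proof shows that any atypical behaviour of the sampler with fewer steps can be imitated by the one with more steps, at no greater entropy cost per step. It builds on two known ideas. The first is Sağlam's entropy proof of the Blakley-Dixon conjecture on powers of one symmetric matrix, which lengthens a path by back-and-forth moves [16]. The second is the non-negativity of the Sinkhorn divergence in optimal transport [17]. Other close results are the Cordes inequality for two positive operators [18] and, in continuous time, the monotonicity of periodic principal eigenvalues in the frequency [19], [20]. The latter do not cover MH kernels, which need not embed in a Markov semigroup. Large deviations were used to compare samplers in [21].

Section II sets out the problem and Section III states the main results. Section IV examines their hypotheses through three examples, and Section V concludes. The proofs are in the Appendix.

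## II. Problem Statement and Background

### A. Metropolis-Hastings Within Gibbs

Let $p_o$ be a probability distribution on a Euclidean space. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p_o)$. Let $K_1,\dots,K_D$ be Markov kernels that are reversible with respect to $p_o$. Typically, $K_d$ is one MH step on the $d$-th full-conditional, with a proposal that may depend on the other components. Block and directional updates are also allowed.

The *$N$-step sampler* performs $N_G$ sweeps, each with kernel

$$T_N=K_1^NK_2^N\cdots K_D^N .$$

Its cost is the number of internal steps, $B_N=NDN_G$. We write $Y_0,\dots,Y_{B_N}$ for all the states that it visits. The initial state has density $h\in L^2(p_o)$ with respect to $p_o$, and the run is *stationary* if $h=1$.

### B. Estimators and Efficiency

A *linear estimator* of $\bar f=\int f\,dp_o$ has the form

$$\hat f_N=\sum_{j=0}^{B_N}w_jf(Y_j),$$

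with deterministic weights that sum to one. This allows any fixed thinning or burn-in rule. Two cases are of special interest:

- The *standard* estimator gives weight $1/N_G$ to the last state of each sweep.
- The *recycling* estimator gives weight $1/B_N$ to every state, halved for $Y_0$ and $Y_{B_N}$. Apart from these two end terms, it is the estimator of [8].

We use three criteria, each normalized by cost:

$$V_N=B_N\operatorname{Var}(\hat f_N),\qquad 
\Lambda_N(\theta)=\frac1{B_N}\log \mathrm E\,e^{\theta B_N(\hat f_N-\bar f)},\qquad 
G_N=\frac{1-\|T_N^{N_G}\|_0}{B_N}.$$

Here $\|\cdot\|_0$ is the operator norm on functions with zero mean. Thus $V_N$ measures typical errors and $G_N$ measures how fast the initial state is forgotten. The function $\Lambda_N$ controls large errors through the Chernoff bound

$$\Pr\{\hat f_N-\bar f\ge\varepsilon\}\le\exp\Big(-B_N\sup_{\theta\ge0}\,[\theta\varepsilon-\Lambda_N(\theta)]\Big).\tag{1}$$

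### C. Positivity of the Internal Kernels

A reversible kernel $K$ is *positive* if $\langle g,Kg\rangle\ge0$ for all $g$. Part 1 below is known (see, e.g., [22], [23]). Both parts are proved in Appendix A.

**Proposition 1.** *Let $K$ be an MH step on a univariate full-conditional density.*

1. *$K$ is positive if the proposal is independent of the component being updated, or is a random walk whose increment is a scale mixture of centered Gaussians.*
2. *The spectrum of $K$ lies in $[-1/4,1]$ if the proposal is a random walk with a symmetric unimodal increment density.*

Part 1 includes exact draws, as well as ARMS and IA²RMS with a frozen support set. It also includes Gaussian, Student and Laplace increments.

## III. Optimal Number of Internal Steps

### A. Transferring an Estimator From $N$ to $M$ Steps

Fix $1\le M<N$ and set $\kappa=N/M$. We work under either of two conditions:

- **(A)** $N-M$ is even.
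- **(B)** All the kernels are positive.

A run consists of $m=DN_G$ blocks, each of which repeats one kernel. We define a random map $\sigma:\{0,\dots,mN\}\to\{0,\dots,mM\}$ with $\sigma(iN)=iM$. In block $i$, the path $\sigma$ walks from $(i-1)M$ to $iM$ by unit steps. It spends its $N-M$ spare steps on one of the $M$ edges of that block, chosen uniformly:

- Under (A), it crosses that edge back and forth.
- Under (B), it rests at one of the two ends of that edge, chosen by a fair coin.

If both conditions hold, either rule may be used. Put

$$W(j,k)=\Pr\{\sigma(j)=k\},\qquad \tilde w_k=\sum_jW(j,k)\,w_j.\tag{2}$$

The weights $\tilde w$ define a linear estimator for the $M$-step sampler. The matrix $W$ depends only on $m$, $M$, $N$ and the rule used.

The standard estimator is mapped to the standard estimator, because $\sigma(iN)=iM$. The recycling estimator is also mapped to its counterpart. Indeed, it assigns $1/(2B_N)$ to both ends of every step, and under $\sigma$ each edge collects on average $\kappa/(2B_N)=1/(2B_M)$ at each end.

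### B. Main Result

**Theorem 1.** *Let $K_1,\dots,K_D$ be reversible, let $M<N$, and assume (A) or (B). Take any linear estimator for the $N$-step sampler, and the estimator (2) for the $M$-step sampler, with the same $N_G$ and $h$.*

1. *For every bounded $f$ and every real $\theta$,*
$$\Lambda_M(\theta)\le\Lambda_N(\theta)+\Big(\frac1{B_M}-\frac1{B_N}\Big)\log\|h\|.\tag{3}$$
*In particular, $\Lambda_M\le\Lambda_N$ for stationary runs.*
2. *For stationary runs, $V_M\le V_N$ for every $f\in L^2(p_o)$.*
3. *$G_M\ge G_N$.*

*Hence every odd $N$ is dominated by $N=1$, and every even $N$ by $N=2$. For positive kernels, efficiency is non-increasing in $N$ and $N=1$ is optimal.*

The theorem gives the following comparisons at equal cost.

*Long runs.* As $N_G\to\infty$, the last term of (3) vanishes. The asymptotic variance per step and the limiting exponent in (1) are therefore at least as good with $M$ steps as with $N$. Whenever the Gärtner-Ellis theorem applies [24], these exponents are the large-deviation rate functions of the estimators.

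*Finite runs.* If the theorem applies with $M=1$, the average of $N$ independent stationary one-step runs costs the same as one stationary $N$-step run. Its variance and all its exponential moments are no larger.

*Burn-in.* Again with $M=1$, suppose that $\|T_N^n\|_0\le1/2$. Part 3 gives $\|T_1^{Nn}\|_0\le(1-\frac1{2N})^N\le e^{-1/2}$. Extra steps can therefore save at most a factor of two in the cost of halving the worst-case $L^2$ error.

### C. The Underlying Inequality

Theorem 1 follows from an inequality for an arbitrary sequence $K_1,\dots,K_m$ of reversible kernels. Let $(Y_j)$ be the stationary chain whose $j$-th transition is $K_{\lceil j/N\rceil}$. For $u,v\ge0$ with $\|u\|=\|v\|=1$, and bounded functions $g=(g_0,\dots,g_{mN})$, define

$$Z_N(g)=\mathrm E\Big[u(Y_0)\exp\Big(\sum_{j=0}^{mN}g_j(Y_j)\Big)v(Y_{mN})\Big].$$

**Theorem 2.** *Assume (A) or (B), and set $\tilde g_k=\sum_jW(j,k)g_j$. Then*

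$$Z_M(\tilde g/\kappa)^{\kappa}\le Z_N(g).\tag{4}$$

Appendices B and C prove Theorems 2 and 1. Since the sequence is arbitrary, (4) covers any scan order, including those that visit some components more often. It also covers scans drawn independently of the states, by conditioning on the scan and applying Jensen's inequality.

With $g=0$, Appendix B also yields a matrix inequality. *If $A_1,\dots,A_m$ are symmetric positive semidefinite matrices with non-negative entries, then*

$$\|A_1^N\cdots A_m^N\|_{\rm op}^{1/N}\ \text{ is non-decreasing in the integer } N .$$

Indeed, the norm is attained at non-negative unit vectors, and zero entries are handled by continuity. For $m=2$ this follows from the Cordes inequality [18], which needs no condition on the entries. For $m=3$ that condition cannot be dropped: take $A_1=aa^{\mathsf T}$ and $A_3=bb^{\mathsf T}$ with $a^{\mathsf T}A_2^2b=0\ne a^{\mathsf T}A_2b$.

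### D. Kernels With Negative Spectrum

Without positivity, Theorem 1 leaves only the choice between one and two steps. For the variance, we can give the exact spectral bound that guarantees the first.

**Theorem 3.** *Suppose that the kernels are reversible with spectra in $[\sqrt3-2,\,1]$, and that the runs are stationary. For every $N$ and every linear estimator, there is a one-step linear estimator with $V_1\le V_N$ for all $f\in L^2(p_o)$. It is the standard (respectively, recycling) estimator if the original one is. For general cycles of reversible kernels, the statement fails if $\sqrt3-2$ is replaced by any smaller number.*

The inequality is proved in Appendix D, and its sharpness in Section IV-B. Since $\sqrt3-2<-1/4$, it applies to every random walk in part 2 of Proposition 1, including those with uniform increments.

## IV. Analytical Examples

### A. Large Errors With Nearly Positive Kernels

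For exponential moments, condition (B) cannot be relaxed to any negative lower bound on the spectrum.

Let $p_o$ be uniform on $\{0,\dots,q-1\}^3$, with $q\ge3$. Let $K_d$ replace $x_d$ by a uniformly chosen different value. This is an MH kernel with spectrum $\{1,-1/(q-1)\}$. Consider stationary runs, the recycling estimator, and the indicator $f$ of

$$\mathcal H=\{000,\ 100,\ 110,\ 111,\ 011,\ 001\}.$$

With $N=1$, the chain can start at $000$ and cycle through $\mathcal H$ in the order shown. This has probability $q^{-3}(q-1)^{-B_1}\ge q^{-2B_1}$, so

$$\Lambda_1(\theta)\ge\theta(1-\bar f)-2\log q .$$

Each point of $\mathcal H$ has one neighbour in $\mathcal H$ in two of the coordinate directions, and none in the third. With $N=2$, a block that stays in $\mathcal H$ must return to its starting point. A whole sweep therefore cannot stay in $\mathcal H$. Hence $\hat f_2\le11/12$, and $\Lambda_2(\theta)\le\theta(11/12-\bar f)$ for $\theta>0$.

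It follows that $\Lambda_2(\theta)<\Lambda_1(\theta)$ for $\theta>24\log q$, whatever $q$ and $N_G$ are.

### B. Gaussian Target: Sharpness of $\sqrt3-2$

Let $p_o$ be the standard Gaussian on $\mathbb R^2$. Let $U$ be the rotation by $\varphi=2\pi/D$, and set $e_d=U^d(1,0)^{\mathsf T}$. For $|\lambda|<1$, let $K_d$ be Adler's update [25] along $e_d$:

$$x\mapsto x+\big[(\lambda-1)\,e_d^{\mathsf T}x+\sqrt{1-\lambda^2}\,\xi\big]e_d,\qquad \xi\sim\mathcal N(0,1).$$

This kernel is reversible, and its spectrum is the closure of $\{\lambda^k:k\ge0\}$. Taking $N$ steps replaces $\lambda$ by $\lambda^N$.

On linear functions, $K_d$ acts as $U^dFU^{-d}$ with $F=\operatorname{diag}(\lambda,1)$. Thus $T_1$ acts as $(UF)^D$. The characteristic polynomial of $UF$ is $z^2-(1+\lambda)z\cos\varphi+\lambda$. As $D\to\infty$, one root tends to $\lambda$ and the other is

$$z_1=1-\tfrac12\tau(\lambda)\varphi^2+O(\varphi^4),\qquad \tau(\lambda)=\frac{1+\lambda}{1-\lambda}.$$

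The spectral projection of $z_1$ tends to $\operatorname{diag}(0,1)$. Take $f(x)=x_2$ and the standard estimator. Summing the autocovariances gives

$$\lim_{N_G\to\infty}N_G\operatorname{Var}(\hat f_1)\sim\frac{1+z_1^D}{1-z_1^D}\sim\frac{D}{\pi^2\tau(\lambda)} .$$

Consequently,

$$\lim_{D\to\infty}\ \lim_{N_G\to\infty}\frac{V_N}{V_1}=\frac{N\tau(\lambda)}{\tau(\lambda^N)}.\tag{5}$$

For $N=2$, this equals $2(1+\lambda)^2/(1+\lambda^2)$, which is below one exactly when $\lambda<\sqrt3-2$. This proves the last claim of Theorem 3.

As $\lambda\uparrow1$, the kernels are positive and (5) tends to $N^2$. Extra steps can thus multiply the variance by almost $N$ even when their cost is ignored, in line with the remark on poor internal samplers in [6].

### C. IA²RMS Within Gibbs

Consider the target and integrand

$$p_o(\mathbf x)\propto\prod_{d=1}^De^{-R|x_d|}\quad\text{on }[-1,1]^D,\qquad f(\mathbf x)=\operatorname{sign}(x_1).$$

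We apply $N$ steps of IA²RMS to each full-conditional, with the piecewise constant proposal of [6, Eq. (7)]. Each visit starts from the current value and from the support set $\{-1,1\}$.

Let $C_N$ be the expected number of target evaluations per visit in a stationary run, including those spent on rejected candidates. Let $\sigma_N^2=\lim N_G\operatorname{Var}(\hat f_N)$ for the standard estimator.

**Theorem 4.** *In this example, let $R\ge3$. The sampler preserves $p_o$ for every $N$, and $C_1\sigma_1^2\ge R-1$. For some $N=O(\log R)$, we have $C_N\sigma_N^2=O(\log^2R)$, with absolute constants.*

The proof is in Appendix E. For $N=1$, the sampler is MH with a uniform proposal. By Theorem 1, repeating that step cannot bring the cost-variance product below $R-1$. The gain, at least of order $R/\log^2R$, is therefore due to adaptation.

## V. Conclusions

We have determined the best common number of non-adaptive reversible steps within a Gibbs sampler, for linear estimators and a cost counted in steps. It is one or two in general, and one for positive kernels. The same ordering governs the variance, the exponential moments and the $L^2$ contraction per step. Long internal chains can nevertheless be far more efficient when they learn their proposal, as our IA²RMS example shows.

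Three matters lie outside these results. The first is how to divide the effort among components of unequal difficulty. The second is a fixed overhead per full-conditional, which can favour $N>1$. In [6, Table IX], for instance, $10^5$ steps per component with $N=50$ take less time than $3\cdot10^4$ steps with $N=1$. The third is the transient from a start so poor that the last term of (3) dominates.

## Appendix

### A. Spectra of MH Kernels

Fix the other components, and let $p$ be the normalized full-conditional. It suffices to bound $\langle g,Kg\rangle$ under $p$, and then to integrate over those components. Rejections contribute a non-negative term, so

$$\langle g,Kg\rangle\ge\iint g(x)g(y)\min\{p(x)q(y|x),\,p(y)q(x|y)\}\,dx\,dy .$$

For an independent proposal, put $r=q/p$. The minimum is $p(x)p(y)\min\{r(x),r(y)\}$, and the integral equals $\int_0^\infty\big(\int_{r>t}gp\big)^2dt\ge0$.

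For a symmetric random walk, put $g_t=g\,1_{\{p>t\}}$. The integral equals

$$\int_0^\infty\!\!\iint g_t(x)\,q(y-x)\,g_t(y)\,dx\,dy\,dt .$$

Suppose that the characteristic function of $q$ is at least $-\beta$. By Plancherel's identity, this expression is at least $-\beta\iint g_t^2\,dx\,dt=-\beta\int g^2p$.

Gaussian scale mixtures allow $\beta=0$. A symmetric unimodal density is a mixture of centered uniform densities, so it allows $\beta=1/4$ provided that $\sin t/t\ge-1/4$. This is clear for $0<t\le\pi$ and for $t\ge4$. In between, it follows from $|\sin t|\le t-\pi\le t/4$. ∎

### B. The Inequality for Matrices

We work on a finite set. Write $H$ for Shannon entropy, $\mathrm{KL}$ for relative entropy, and $\mu(g)=\sum_x\mu(x)g(x)$. For a symmetric matrix $A$ with positive entries and probability vectors $\mu,\nu$, define

$$c_A(\mu,\nu)=\min_\gamma\sum_{x,y}\gamma(x,y)\log\frac{\gamma(x,y)}{A(x,y)\sqrt{\mu(x)\nu(y)}}.\tag{6}$$

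The minimum is over couplings $\gamma$ of $\mu$ and $\nu$. Terms with $\gamma(x,y)=0$ are zero.

**Lemma 1.** *The function $c_A$ is symmetric and jointly convex. If $A$ is positive semidefinite, then*

$$c_A(\mu,\mu)+c_A(\nu,\nu)\le2c_A(\mu,\nu).\tag{7}$$

Inequality (7) is the non-negativity of the Sinkhorn divergence [17]. We include a proof.

*Proof.* Symmetry follows by transposing $\gamma$. The summand in (6) is

$$\tfrac12\gamma\log\frac{\gamma}{\mu(x)}+\tfrac12\gamma\log\frac{\gamma}{\nu(y)}-\gamma\log A(x,y).$$

This is jointly convex in $(\gamma,\mu,\nu)$, and the coupling constraints are linear. Hence $c_A$ is jointly convex.

Let $a$ maximize $\mu(\log a)$ over vectors $a\ge0$ that vanish off the support of $\mu$ and satisfy $a^{\mathsf T}Aa=1$. This set is compact, and a maximizer is positive on the support of $\mu$. The Lagrange condition gives $\mu(x)=a(x)(Aa)(x)$, where summing over $x$ fixes the multiplier. Thus $a(x)A(x,y)a(y)$ couples $\mu$ with itself, and

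$$c_A(\mu,\mu)\le2\mu(\log a)+H(\mu).$$

Define $b$ from $\nu$ in the same way. If $A$ is positive semidefinite, the Cauchy-Schwarz inequality gives $a^{\mathsf T}Ab\le1$. For every coupling $\gamma$ of $\mu$ and $\nu$, Jensen's inequality then gives

$$\sum_{x,y}\gamma(x,y)\log\frac{\gamma(x,y)}{a(x)A(x,y)b(y)}\ge-\log a^{\mathsf T}Ab\ge0 .$$

Therefore $c_A(\mu,\nu)\ge\mu(\log a)+\nu(\log b)+\frac12H(\mu)+\frac12H(\nu)$, which proves (7). ∎

Let $A_1,\dots,A_m$ be symmetric matrices with positive entries. Let $u,v$ be Euclidean unit vectors with positive entries. In this appendix,

$$Z_N(g)=\sum_{x_0,\dots,x_{mN}}u(x_0)\,v(x_{mN})\prod_{j=1}^{mN}A_{\lceil j/N\rceil}(x_{j-1},x_j)\prod_{j=0}^{mN}e^{g_j(x_j)} .$$

Write $c_i=c_{A_i}$. Since the entrywise squares $u^2$ and $v^2$ are probability vectors,

$$b(\mu,\nu)=\tfrac12\mathrm{KL}(\mu\|u^2)+\tfrac12\mathrm{KL}(\nu\|v^2)\ge0 .$$

**Lemma 2.** *With the maximum taken over sequences of probability vectors,*

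$$\log Z_N(g)=\max_{\mu_0,\dots,\mu_{mN}}\Big\{\sum_j\mu_j(g_j)-\sum_{j\ge1}c_{\lceil j/N\rceil}(\mu_{j-1},\mu_j)-b(\mu_0,\mu_{mN})\Big\}.\tag{8}$$

*Proof.* For any function $\Psi$ on paths, $\log\sum e^{\Psi}=\max_Q[Q(\Psi)+H(Q)]$, where $Q$ ranges over path laws. Let $Q$ have marginals $\mu_j$ and consecutive pair marginals $\gamma_j$. By the chain rule, and because conditioning reduces entropy,

$$H(Q)\le\sum_{j\ge1}\Big[H(\gamma_j)-\tfrac12H(\mu_{j-1})-\tfrac12H(\mu_j)\Big]+\tfrac12H(\mu_0)+\tfrac12H(\mu_{mN}).$$

Equality holds for the Markov chain with these pair marginals, which exists for every choice of couplings $\gamma_j$.

Take $\Psi$ to be the logarithm of the summand of $Z_N(g)$. Maximizing over each $\gamma_j$ produces the term $-c_{\lceil j/N\rceil}(\mu_{j-1},\mu_j)$. Finally, $\mu_0(\log u)+\frac12H(\mu_0)=-\frac12\mathrm{KL}(\mu_0\|u^2)$, and likewise at the other end. ∎

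*Proof of (4) for matrices.* Here (B) means that every $A_i$ is positive semidefinite. Let $\mu_0,\dots,\mu_{mM}$ attain the maximum in (8) for $Z_M(\tilde g/\kappa)$, and set

$$\mu'_j=\mathrm E\,\mu_{\sigma(j)}=\sum_kW(j,k)\mu_k .$$

The sequences $\mu$ and $\mu'$ have the same first and last terms. Moreover, $\sum_j\mu_j'(g_j)=\sum_k\mu_k(\tilde g_k)$.

Let $s_i$ be the sum of $c_i(\mu_{k-1},\mu_k)$ over the $M$ edges of block $i$. By convexity,

$$\sum_{j=(i-1)N+1}^{iN}c_i(\mu'_{j-1},\mu'_j)\le\mathrm E\sum_{j=(i-1)N+1}^{iN}c_i(\mu_{\sigma(j-1)},\mu_{\sigma(j)}).\tag{9}$$

The $M$ regular steps of $\sigma$ contribute $s_i$ to the right side. Suppose that the spare steps are assigned to the edge $\{k-1,k\}$.

- Under (A), each of them contributes $c_i(\mu_{k-1},\mu_k)$, by symmetry.
- Under (B), each contributes on average $\frac12c_i(\mu_{k-1},\mu_{k-1})+\frac12c_i(\mu_k,\mu_k)$. By (7), this is at most $c_i(\mu_{k-1},\mu_k)$.

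The edge is uniform, so (9) is at most $s_i+(N-M)s_i/M=\kappa s_i$. Insert $\mu'$ into (8), and use $b=b(\mu_0,\mu_{mM})\ge0$ and $\kappa>1$:

$$\log Z_N(g)\ge\sum_k\mu_k(\tilde g_k)-\kappa\sum_is_i-b\ \ge\ \kappa\Big[\sum_k\mu_k(\tilde g_k/\kappa)-\sum_is_i-b\Big].$$

The last expression is $\kappa\log Z_M(\tilde g/\kappa)$. ∎

### C. General Targets

*Proof of Theorem 2.* Regarding each $e^{g_j}$ as a multiplication operator, we have

$$Z_N(g)=\langle u,\ e^{g_0}K_1e^{g_1}\cdots K_me^{g_{mN}}v\rangle ,$$

where each kernel appears $N$ times.

Take finite partitions that refine one another and generate the Borel sets. Let $E_n$ be the corresponding conditional expectations, and let $\Pi g=\int g\,dp_o$. Make the following replacements:

- $K_i$ by $(1-\frac1n)E_nK_iE_n+\frac1n\Pi$;
- $g_j$ by $E_ng_j$, which replaces $\tilde g_k$ by $E_n\tilde g_k$;
- $u$ and $v$ by the normalizations of $E_nu+\frac1n$ and $E_nv+\frac1n$.

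The normalized indicators of the cells with positive mass form an orthonormal basis of the range of $E_n$. In this basis, the new kernels are symmetric matrices with positive entries, and they are positive semidefinite under (B). The multiplication operators are diagonal, and the new $u,v$ are positive unit vectors. Appendix B thus gives (4) for each $n$.

By martingale convergence, the new $u,v$ converge in $L^2(p_o)$ to the original ones, and the operators converge strongly. The operators are uniformly bounded, so their finite products also converge strongly. Hence (4) passes to the limit. ∎

*Proof of Theorem 1.* For part 1, take $u=h/\|h\|$, $v=1$ and $g_j=\theta B_Nw_j(f-\bar f)$. Then $\tilde g_k/\kappa=\theta B_M\tilde w_k(f-\bar f)$, and (4) reads

$$\big(e^{B_M\Lambda_M(\theta)}/\|h\|\big)^{\kappa}\le e^{B_N\Lambda_N(\theta)}/\|h\| .$$

Taking logarithms and dividing by $B_N=\kappa B_M$ gives (3).

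For part 2, let $h=1$ and let $f$ be bounded. Then $\Lambda_N(\theta)=\frac12V_N\theta^2+O(\theta^3)$, and likewise for $M$, so $V_M\le V_N$. Both variances are continuous in $f\in L^2(p_o)$, and bounded functions are dense.

For part 3, let $a,b$ be bounded functions with zero mean and unit norm, and put $t_N=\langle a,T_N^{N_G}b\rangle$. For small $\varepsilon$, apply (4) with $g=0$, $u=(1+\varepsilon a)/\sqrt{1+\varepsilon^2}$ and $v=(1+\varepsilon b)/\sqrt{1+\varepsilon^2}$:

$$\Big(\frac{1+\varepsilon^2t_M}{1+\varepsilon^2}\Big)^{\kappa}\le\frac{1+\varepsilon^2t_N}{1+\varepsilon^2}.$$

The terms of order $\varepsilon^2$ give $\kappa(1-t_M)\ge1-t_N\ge1-\|T_N^{N_G}\|_0$. The supremum of $t_M$ over such $a,b$ is $\|T_M^{N_G}\|_0$, and the claim follows. ∎

### D. The Spectral Threshold

By Theorem 1 under (A), it suffices to compare two steps with one. We transfer the estimator by splitting the weight of the middle state of each block equally between the two ends of that block. This is the map (2) for rule (B), so it preserves the standard and recycling estimators.

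We use a finite-horizon variational formula for the variance. Related formulas for asymptotic variances appear in [26].

Consider a stationary chain with reversible transitions $K_{(1)},\dots,K_{(\ell)}$. Fix $0<r<1$ and put $L_k=rK_{(k)}$. Define an invertible operator $\Phi:\xi\mapsto x$ on $L^2(p_o)^{\ell+1}$ by

$$x_0=\xi_0,\qquad x_k=L_kx_{k-1}+(I-L_k^2)^{1/2}\xi_k .$$

By induction, $\Phi\Phi^*$ has identity diagonal blocks, and its $(k,j)$ block is $L_k\cdots L_{j+1}$ for $k>j$. Hence, for functions $g_k$ with zero mean, $\operatorname{Var}\sum_kg_k(Y_k)$ is the limit as $r\uparrow1$ of

$$\|\Phi^*g\|^2=\sup_x\,[\,2\langle g,x\rangle-\mathcal Q(x)\,],\qquad \mathcal Q(x)=\|\Phi^{-1}x\|^2.\tag{10}$$

For real $a,b$ and $|\lambda|<1$, with $\tau=(1+\lambda)/(1-\lambda)$,

$$\frac{(b-\lambda a)^2}{1-\lambda^2}=\frac{\tau(b-a)^2+\tau^{-1}(b+a)^2}{4}+\frac{b^2-a^2}{2}.$$

Put $J_k=(I+L_k)(I-L_k)^{-1}$. The spectral theorem and telescoping give

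$$\mathcal Q(x)=\tfrac12\|x_0\|^2+\tfrac12\|x_\ell\|^2+\sum_k\mathcal E_k(x_{k-1},x_k),$$

$$\mathcal E_k(a,b)=\tfrac14\langle b-a,J_k(b-a)\rangle+\tfrac14\langle b+a,J_k^{-1}(b+a)\rangle .$$

For the midpoint $z=(a+b)/2$, expanding the squares yields

$$2\mathcal E_k(a,b)-\mathcal E_k(a,z)-\mathcal E_k(z,b)=\tfrac18\big\langle b-a,\,(3J_k-J_k^{-1})(b-a)\big\rangle .$$

The spectrum of $L_k$ lies in $[\sqrt3-2,\,r]$, so $J_k\ge I/\sqrt3$. The right side is therefore non-negative.

Let $\mathcal Q_1$ and $\mathcal Q_2$ be the forms of the one-step and two-step chains. Given a sequence $x$ for the former, insert midpoints to obtain a sequence $x'$ for the latter. We have just shown that $\mathcal Q_2(x')\le2\mathcal Q_1(x)$.

For $g_j=w_j(f-\bar f)$ and $\tilde g_k=\tilde w_k(f-\bar f)$, we also have $\langle g,x'\rangle=\langle\tilde g,x\rangle$. Hence

$$2\langle g,x'/2\rangle-\mathcal Q_2(x'/2)\ge\tfrac12\,[\,2\langle\tilde g,x\rangle-\mathcal Q_1(x)\,].$$

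Take the supremum over $x$, use (10), and let $r\uparrow1$. This gives $\operatorname{Var}(\hat f_2)\ge\frac12\operatorname{Var}(\hat f_1)$, that is, $V_2\ge V_1$. ∎

### E. Analysis of IA²RMS

The components evolve independently, so we study one of them, with $p(x)=e^{-R|x|}$. Between consecutive support points $s,s'$, the unnormalized proposal is $\pi=\max\{p(s),p(s')\}$. One step of IA²RMS has three stages [6, Table IV]:

1. Candidates $x'$ are drawn from the normalized $\pi$ until one passes a rejection test, which has success probability $\min\{1,p(x')/\pi(x')\}$. Each rejected candidate joins the support set.
2. The surviving candidate undergoes an MH test for the independent proposal proportional to $\min\{p,\pi\}$.
3. The point $y$ discarded by the MH test joins the support set with probability $(1-\pi(y)/p(y))_+$.

*1) Reduction.* Let $\delta$ be the distance from $0$ to the support set, and let $\eta=e^{-R\delta}$. Then $\pi\le\eta$ everywhere, $\pi=\eta$ on $(-\delta,\delta)$, and $\pi\ge p$ elsewhere. Hence $\min\{p,\pi\}=\min\{p,\eta\}$, and rejections in the first stage do not change $\delta$.

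The surviving candidate therefore has density $q_\delta\propto\min\{p,\eta\}$, and $y$ is added with probability $(1-\eta/p(y))_+$. Thus $(x,\delta)$ is a Markov chain in which $\delta$ never increases.

*2) Invariance.* We follow the argument of [27]. Suppose that $x\sim p_o$ independently of $\delta$. Given $\delta$, the MH test is a Metropolis swap of the pair $(x,x')$, and it preserves $p_o\otimes q_\delta$. The new state thus has law $p_o$ and is independent of $(y,\delta)$, hence of the new $\delta$. By induction, the $N$-step kernel $P_N$ preserves $p_o$.

*3) One step.* Initially $\pi\equiv e^{-R}\le p$, so $P_1$ is MH with a uniform proposal. For $f=\operatorname{sign}$,

$$\langle f,(I-P_1)f\rangle=2\int_0^1\!\!\int_0^1p_o(\max\{x,y\})\,dx\,dy=2\int|x|\,p_o(x)\,dx\le\frac2R .$$

The asymptotic variance is the integral of $2/(1-\lambda)-1$ against the spectral measure of $f$. Jensen's inequality gives $\sigma_1^2\ge R-1$, and clearly $C_1\ge1$.

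*4) Adaptation.* Suppose that $\delta=\delta_0>1/R$, and let $\mathcal I=[-\delta_0/2,\delta_0/2]$. We have $\int\min\{p,\eta\}\le2\eta(\delta+1/R)$. So, while $\delta>3\delta_0/4$, each surviving candidate falls in $\mathcal I$ with probability at least $1/4$.

After one such candidate, the state is in $\mathcal I$, because moves that decrease $|x|$ are always accepted. If the next candidate is also in $\mathcal I$, then $y\in\mathcal I$, and $y$ is added with probability at least $1-e^{-1/4}>1/5$. Hence $\delta\le3\delta_0/4$ after two steps, with probability at least $1/80$.

Put $k=\lceil\log R/\log(4/3)\rceil$. From any starting value, the expected number of steps until $\delta\le1/R$ is at most $160k$. Take $N=320k+1$. By Markov's inequality, $\delta\le1/R$ before the last step with probability at least $1/2$.

On that event $q_\delta\ge p_o/e$, and the last step moves to $x'$ with density

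$$\min\{q_\delta(x'),\ p_o(x')q_\delta(x)/p_o(x)\}\ge p_o(x')/e .$$

Thus $P_N(x,\cdot)\ge p_o/(2e)$ for all $x$. Together with invariance, this gives $\|P_N\|_0\le1-1/(2e)$. Summing the autocovariances yields $\sigma_N^2\le4e$.

*5) Cost.* Consider the first stage of one step, during which $\delta$ is fixed. Put $L=\delta+(\log R)/R$. If $L<1$, consider the gap between $L$ and the next support point above it, and the corresponding gap below $-L$. Call a gap *long* if its length exceeds $1/R$.

The proposal is constant on each gap. A candidate in a long gap either ends the stage or multiplies the length of that gap by a uniform variable. On average, $1+\log R$ uniform factors are needed to bring a product below $1/R$. So the expected number of candidates in long gaps is at most $2(1+\log R)$.

Beyond the gaps, $\pi\le\eta/R$. With $\rho=\max\{\delta,1/R\}$, the mass of $\pi$ outside the long gaps is therefore at most

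$$2\eta(L+2/R)\le2\eta\rho(3+\log R).$$

This region contains $[-\rho,\rho]$, where $\min\{p,\pi\}\ge\eta/e$. A candidate in this region thus passes the test with probability at least $1/[e(3+\log R)]$. The expected number of such candidates is at most $e(3+\log R)$.

Each step therefore uses $O(\log R)$ evaluations on average. Including the three initial evaluations, $C_N=O(N\log R)=O(\log^2R)$. ∎

## References

[1] C. P. Robert and G. Casella, *Monte Carlo Statistical Methods*, 2nd ed. Springer, 2004.

[2] L. Tierney, "Markov chains for exploring posterior distributions," *Ann. Statist.*, vol. 22, no. 4, pp. 1701–1728, 1994.

[3] P. Müller, "A generic approach to posterior integration and Gibbs sampling," Purdue Univ., Tech. Rep. 91-09, 1991.

[4] A. E. Gelfand and T. M. Lee, "Discussion on the meeting on the Gibbs sampler and other Markov chain Monte Carlo methods," *J. Roy. Statist. Soc. B*, vol. 55, no. 1, pp. 72–73, 1993.

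[5] M.-H. Chen and B. Schmeiser, "Toward black-box sampling: A random-direction interior-point Markov chain approach," *J. Comput. Graph. Statist.*, vol. 7, no. 1, pp. 1–22, 1998.

[6] L. Martino, J. Read, and D. Luengo, "Independent doubly adaptive rejection Metropolis sampling within Gibbs sampling," *IEEE Trans. Signal Process.*, vol. 63, no. 12, pp. 3123–3138, 2015.

[7] W. R. Gilks, N. G. Best, and K. K. C. Tan, "Adaptive rejection Metropolis sampling within Gibbs sampling," *Appl. Statist.*, vol. 44, no. 4, pp. 455–472, 1995.

[8] L. Martino, V. Elvira, and G. Camps-Valls, "The recycling Gibbs sampler for efficient learning," *Digit. Signal Process.*, vol. 74, pp. 1–13, 2018.

[9] C. J. Geyer, "Practical Markov chain Monte Carlo," *Statist. Sci.*, vol. 7, no. 4, pp. 473–483, 1992.

[10] F. Maire, R. Douc, and J. Olsson, "Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods," *Ann. Statist.*, vol. 42, no. 4, pp. 1483–1510, 2014.

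[11] C. Andrieu and S. Livingstone, "Peskun-Tierney ordering for Markov chain and process Monte Carlo: Beyond the reversible scenario," arXiv:1906.06197.

[12] Q. Qin, N. Ju, and G. Wang, "Spectral gap bounds for reversible hybrid Gibbs chains," arXiv:2312.12782.

[13] M. Gao, G. O. Roberts, and A. Q. Wang, "Weak Poincaré inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers," arXiv:2602.14692.

[14] Y. Kwon, G. Jones, and Q. Qin, "Solidarity of spectral gaps for component-wise Markov chains," arXiv:2604.23229.

[15] "SPIFFY-MCMC: Speed-partitioned inference with fidelity layers for MCMC," arXiv:2612.17898.

[16] M. Sağlam, "Near log-convexity of measured heat in (discrete) time and consequences," in *Proc. IEEE FOCS*, 2018.

[17] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," in *Proc. AISTATS*, 2019.

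[18] H. O. Cordes, *Spectral Theory of Linear Differential Operators and Comparison Algebras*. Cambridge Univ. Press, 1987.

[19] S. Liu, Y. Lou, R. Peng, and M. Zhou, "Monotonicity of the principal eigenvalue for a linear time-periodic parabolic operator," *Proc. Amer. Math. Soc.*, vol. 147, 2019.

[20] S. Liu, Y. Lou, and P. Song, "A new monotonicity for principal eigenvalues with applications to time-periodic patch models," *SIAM J. Appl. Math.*, vol. 82, 2022.

[21] P. Dupuis, Y. Liu, N. Plattner, and J. D. Doll, "On the infinite swapping limit for parallel tempering," *Multiscale Model. Simul.*, vol. 10, no. 3, 2012.

[22] P. H. Baxendale, "Renewal theory and computable convergence rates for geometrically ergodic Markov chains," *Ann. Appl. Probab.*, vol. 15, no. 1B, pp. 700–738, 2005.

[23] C. Andrieu and M. Vihola, "Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms," *Ann. Appl. Probab.*, vol. 25, no. 2, pp. 1030–1077, 2015.

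[24] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[25] S. L. Adler, "Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions," *Phys. Rev. D*, vol. 23, pp. 2901–2904, 1981.

[26] L.-J. Huang and Y.-H. Mao, "Variational formulas of asymptotic variance for general discrete-time Markov chains," arXiv:2012.13895.

[27] L. Holden, R. Hauge, and M. Holden, "Adaptive independent Metropolis-Hastings," *Ann. Appl. Probab.*, vol. 19, no. 1, pp. 395–413, 2009.
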